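\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\vf}{\boldsymbol{f}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\asto}{\xrightarrow[N\to\infty]{\mathrm{a.s.}}}
\newcommand{\dto}{\xrightarrow[N\to\infty]{\mathrm{D}}}

\title{A Short Proof of the Limit Theorems for the\\ Multilevel Bootstrap Particle Filter}
\author{Claude}
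\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heine and Burrows proved a strong law of large numbers and a central limit theorem for their multilevel bootstrap particle filter, an algorithm whose particles carry signed weights. We derive both theorems from one telescoping identity and one Taylor expansion. The proof uses no martingale inequality, no martingale central limit theorem and no earlier convergence result for particle systems. It requires no assumption on the signal kernel, and it gives the asymptotic variance in closed form.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The bootstrap particle filter \cite{gordon} approximates the filtering distributions of a hidden Markov model by a weighted sample, at the price of one likelihood evaluation per particle and time step. For models in which this price is high, Heine and Burrows \cite{hb} introduced the \emph{multilevel bootstrap particle filter} (MLBPF). It splits the likelihood into a cheap approximation and a series of corrections, and gives each term its own group of particles. The corrections may be negative, so particles are resampled according to the moduli of their weights and keep a sign.

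The signs appear to complicate the analysis considerably. Resampling divides by the sum of the moduli, whereas the estimate divides by the signed sum. Accordingly, \cite{hb} follows the joint fluctuations of a signed measure and a total variation measure at every level, through every resampling and mutation step.

We show that this can be avoided. If the divisions made in resampling are multiplied back in, the estimate is unchanged and its numerator becomes the last value of a bounded martingale. A single estimate of the moment generating function then gives both limit theorems. The total variation measures enter only through the conditional variance, so their fluctuations are irrelevant. Their convergence needs no separate proof either, because erasing the signs from an MLBPF leaves another MLBPF.

\subsection{Formal problem statement}

The signal $(X_n)_{n\ge0}$ is a Markov chain on a measurable space $\X$, with initial law $\pi_0$ and kernel $K$. We write $\B(\X)$ for the bounded measurable real functions, $\|\cdot\|$ for the supremum norm, and $K\varphi(x)=\int K(x,\mathrm{d}x')\varphi(x')$. The observations are fixed, and $g_n$ is the likelihood of the $n$th one. Put
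\begin{equation}\label{eq:mu}
\mu_n(\varphi)=\E\Big[\varphi(X_n)\prod_{p=0}^{n-1}g_p(X_p)\Big],\qquad Z_n=\mu_n(1).
\end{equation}
By Bayes' formula, the prediction filter and the filter are
\[
\pi_n(\varphi)=\frac{\mu_n(\varphi)}{Z_n}\qquad\text{and}\qquad
\widehat\pi_n(\varphi)=\frac{\mu_n(g_n\varphi)}{Z_{n+1}}.
\]
The task is to prove that their MLBPF approximations $\pi^N_n(\varphi)$ and $\widehat\pi^N_n(\varphi)$ are strongly consistent and asymptotically normal as $N\to\infty$, for all $n\ge0$ and $\varphi\in\B(\X)$. These are Theorems 1 and 2 of \cite{hb}. We also recover its Theorem 3, on the estimation of $Z_n$, and we keep the same three numbers. Numbered references to \cite{hb} are to the arXiv version.

\subsection{Literature review and the organisation of the paper}

Central limit theorems for particle filters with positive weights go back to \cite{dmg}; see also \cite{chopin,dm2004,douc,kunsch}. For MLBPF, the only proof we know is the original one. There the strong law is an induction resting on three lemmas, each of which applies the Burkholder--Davis--Gundy inequality. The central limit theorem is a second induction, on a random vector whose dimension grows to $4(L+1)(n+1)$ when there are $L+1$ levels. Each step uses the conditional martingale central limit theorem of \cite{douc}, a lemma combining conditional and unconditional limits, and the $\delta$-method. In the proof below, the fluctuation is scalar and is treated once, for all time steps together.

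The ingredients have a history. For positive weights, passing to an unnormalised martingale is Del Moral's method \cite{dm1996}, \cite[Chapters 7 and 9]{dm2004}. The versions closest to our Lemma \ref{lem:identity} are those of Chan and Lai \cite[(3.11)]{chanlai} and Webber \cite[Theorem 2.4]{webber}. Sampling from a modulus while recording the sign, and comparing with the sign-free system, is standard in quantum Monte Carlo; see \cite{fearnhead,lyne} for accounts in statistics. Compensated exponentials, as in Lemma \ref{lem:mgf}, are a classical route to martingale limit theorems \cite{hallheyde}. Our contribution is to show that these ideas absorb both the levels and the signs of MLBPF, leaving an argument short enough to give from first principles. Besides elementary facts such as the Borel--Cantelli and Slutsky lemmas, the proofs use only the continuity theorem \cite{curtiss}: if $\E e^{tT_N}\to\E e^{tT}<\infty$ for all $t\in\R$, then $T_N\to T$ in distribution.

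Section \ref{sec:MLBPF} recalls the algorithm. Section \ref{sec:SLLN} proves the strong law and Section \ref{sec:CLT} the central limit theorem. Section \ref{sec:examples} shows that two conditions used tacitly in \cite{hb}, and explicitly here, cannot simply be omitted. Section \ref{sec:conclusions} draws a consequence of the variance formula.

\section{Multilevel Bootstrap Particle Filter}
\label{sec:MLBPF}

Let $g^0_n,\ldots,g^L_n$ be approximations of the likelihood, with $g^L_n=g_n$. Setting $g^{-1}_n=0$ and $\Delta g^\ell_n=g^\ell_n-g^{\ell-1}_n$, we have $g_n=\sum_{\ell=0}^L\Delta g^\ell_n$.

\subsection{Algorithm}

Fix positive integers $c_0,\ldots,c_L$ with sum $c$, and partition $\{1,\ldots,cN\}$ into sets $P_0,\ldots,P_L$ with $|P_\ell|=c_\ell N$. The dependence of the particles on $N$ is suppressed.

\begin{algo}[MLBPF \cite{hb}]\label{alg}
Draw $\xi^1_0,\ldots,\xi^{cN}_0$ independently from $\pi_0$ and set $w^i_0=1$. For $n=0,1,\ldots$ repeat the following steps.
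\begin{enumerate}
\item \emph{Weighting.} Set
\[
\widetilde w^i_n=\frac{w^i_n\,\Delta g^\ell_n(\xi^i_n)}{c_\ell N}\quad(i\in P_\ell),
\qquad W_n=\sum_{i=1}^{cN}|\widetilde w^i_n|.
\]
\item \emph{Signed resampling.} Independently for each $i$, choose an index $j$ with probability $|\widetilde w^j_n|/W_n$, and set $\widehat\xi^i_n=\xi^j_n$ and $\widehat w^i_n=\sgn\widetilde w^j_n$.
\item \emph{Mutation.} Independently for each $i$, draw $\xi^i_{n+1}\sim K(\widehat\xi^i_n,\cdot)$, and set $w^i_{n+1}=\widehat w^i_n$.
\end{enumerate}
\end{algo}

The estimates are
\[
\pi^N_n(\varphi)=\frac{\sum_iw^i_n\varphi(\xi^i_n)}{\sum_iw^i_n}
\qquad\text{and}\qquad
\widehat\pi^N_n(\varphi)=\frac{\sum_i\widehat w^i_n\varphi(\widehat\xi^i_n)}{\sum_i\widehat w^i_n}.
\]
If $W_n=0$, we choose $j$ uniformly and assign the sign $+1$. A ratio with zero denominator is set to zero. The proof of Theorem \ref{thm:SLLN} shows that, for each $n$, these conventions almost surely matter for only finitely many $N$. Runs with different $N$ may be coupled in any way.

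\begin{assumption}\label{ass}
For all $n$ and $\ell$, we have $g_n>0$ and $g^\ell_n\in\B(\X)$.
\end{assumption}

\begin{remark}\label{rem:bounded}
Boundedness is not listed as a hypothesis in \cite{hb}, but it is used there in (17) and (18), where $\Delta g^\ell_n\varphi$ serves as a bounded test function. The hypothesis of \cite{hb} that $K$ has a positive density is not needed here.
\end{remark}

\begin{remark}\label{rem:ties}
In \cite{hb}, the sign is written as that of the total weight located at $\widehat\xi^i_n$. The proof of Lemma 1 there equates this with the sign of the selected particle, which is the rule above. The two rules agree whenever particles of opposite sign do not coincide, for instance when $\pi_0$ and $K(x,\cdot)$ are atomless laws on $\R^d$. When they differ, the first rule can converge to the wrong limit; see Section \ref{sec:ties}.
\end{remark}

\subsection{Reduction to the prediction filter}
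\label{sec:reduction}

In the proofs we let the transition from time $p-1$ to time $p$ use an arbitrary Markov kernel $K_p$, both in the model and in the algorithm. Neither $\widehat\pi_n$ nor $\widehat\pi^N_n$ depends on $K_{n+1}$, and the choice $K_{n+1}(x,\cdot)=\delta_x$ gives
\[
\widehat\pi_n=\pi_{n+1},\qquad\widehat\pi^N_n=\pi^N_{n+1}.
\]
It therefore suffices to treat the prediction filter.

\section{Strong Law of Large Numbers}
\label{sec:SLLN}

\begin{theorem}\label{thm:SLLN}
Let $n\ge0$ and $\varphi\in\B(\X)$. Then
\[
\widehat\pi^N_n(\varphi)\asto\widehat\pi_n(\varphi)
\qquad\text{and}\qquad
\pi^N_n(\varphi)\asto\pi_n(\varphi).
\]
\end{theorem}

Let $\F_p$ be generated by the pairs $(\xi^i_q,w^i_q)$ with $q\le p$, and let $\F_{-1}$ be trivial. Given $\F_{p-1}$, the pairs $(\xi^i_p,w^i_p)$, $1\le i\le cN$, are independent and identically distributed, \emph{whatever their levels}. To undo the normalisations, put
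\[
R_0=1,\qquad R_p=W_0\cdots W_{p-1}.
\]
Then $R_p$ is $\F_{p-1}$-measurable. It is bounded uniformly in $N$, because $W_q\le\sum_\ell\|\Delta g^\ell_q\|$. Define the rescaled level-specific measures and their common conditional mean by
\[
\mu^N_{p,\ell}(\varphi)=\frac{R_p}{c_\ell N}\sum_{i\in P_\ell}w^i_p\varphi(\xi^i_p),
\qquad
m^N_p(\varphi)=\E\big[R_pw^1_p\varphi(\xi^1_p)\mid\F_{p-1}\big].
\]
The pooled measure $\mu^N_n=\sum_\ell(c_\ell/c)\mu^N_{n,\ell}$ satisfies
\begin{equation}\label{eq:ratio}
\pi^N_n(\varphi)=\frac{\mu^N_n(\varphi)}{\mu^N_n(1)}\qquad\text{whenever }\mu^N_n(1)\ne0.
\end{equation}

By an \emph{array} we mean a family $\vf=(f^\ell_p)_{p\ge0,\,0\le\ell\le L}$ in $\B(\X)$ with only finitely many nonzero rows, the rows being indexed by $p$. Its accumulated sampling error and conditional variance are
\[
D^N(\vf)=\sum_{p,\ell}\big(\mu^N_{p,\ell}-m^N_p\big)(f^\ell_p),
\qquad
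V^N(\vf)=\sum_{p,\ell}\frac1{c_\ell}\Var\big(R_pw^1_pf^\ell_p(\xi^1_p)\mid\F_{p-1}\big).
\]
The first lemma says that the error of $\mu^N_n$ is exactly of this form, and the second controls all such errors.

\begin{lemma}\label{lem:identity}
Given $n\ge0$ and $\varphi\in\B(\X)$, let $h_n=\varphi$ and $h_p=g_pK_{p+1}h_{p+1}$ for $p<n$. Let $\vf[n,\varphi]$ be the array
\[
f^\ell_p=\Delta g^\ell_p\,K_{p+1}h_{p+1}\quad(p<n),\qquad
f^\ell_n=\frac{c_\ell}{c}\,\varphi,\qquad
f^\ell_p=0\quad(p>n).
\]
Then
\[
\mu^N_n(\varphi)-\mu_n(\varphi)=D^N(\vf[n,\varphi]).
\]
If row $n$ is replaced by zero, the right-hand side becomes $m^N_n(\varphi)-\mu_n(\varphi)$.
\end{lemma}

\begin{lemma}\label{lem:mgf}
For every array $\vf$ and every $t\in\R$,
\begin{equation}\label{eq:mgf}
\lim_{N\to\infty}\E\exp\Big(t\sqrt N D^N(\vf)-\frac{t^2}2V^N(\vf)\Big)=1,
\qquad
\sup_N\E\exp\big(t\sqrt N D^N(\vf)\big)<\infty.
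\end{equation}
\end{lemma}

\subsection{Proofs for the Strong Law of Large Numbers}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Averaging over the selected index and the mutation gives, for $h\in\B(\X)$,
\[
m^N_{p+1}(h)
=R_pW_p\sum_j\frac{|\widetilde w^j_p|}{W_p}\,\sgn(\widetilde w^j_p)\,K_{p+1}h(\xi^j_p)
=\sum_\ell\mu^N_{p,\ell}\big(\Delta g^\ell_p\,K_{p+1}h\big).
\]
(If $W_p=0$, the two outer expressions are both zero.) Also $\sum_\ell f^\ell_p=h_p$ for $p\le n$. So row $p<n$ contributes $m^N_{p+1}(h_{p+1})-m^N_p(h_p)$ to $D^N$, and row $n$ contributes $\mu^N_n(\varphi)-m^N_n(h_n)$. The sum telescopes, and $m^N_0(h_0)=\pi_0(h_0)=\mu_n(\varphi)$ by the Markov property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
Suppose that the rows after row $n$ vanish. For $p\le n$ and $i\in P_\ell$, put
\[
U^i_p=\frac1{c_\ell}\Big(R_pw^i_pf^\ell_p(\xi^i_p)-m^N_p(f^\ell_p)\Big),
\qquad v^i_p=\E\big[(U^i_p)^2\mid\F_{p-1}\big],
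\]
so that $D^N(\vf)=N^{-1}\sum_{p,i}U^i_p$ and $V^N(\vf)=N^{-1}\sum_{p,i}v^i_p$. Given $\F_{p-1}$, the $U^i_p$ are independent and centred. They are bounded by a constant $C$ that does not depend on $N$.

For any centred $U$ with $|U|\le C$, the third derivative of $s\mapsto\log\E e^{sU}$ is the third central moment of $U$ under an exponentially tilted law, and so has modulus at most $(2C)^3$. Taylor's formula gives
\[
\Big|\log\E e^{sU}-\frac{s^2}2\E U^2\Big|\le2C^3|s|^3.
\]
Apply this conditionally, with $s=t/\sqrt N$, to the $cN$ variables of generation $p$. With $\varepsilon_N=2cC^3|t|^3/\sqrt N$, we get
\[
e^{-\varepsilon_N}\le\E[G_p\mid\F_{p-1}]\le e^{\varepsilon_N},
\qquad\text{where}\quad
G_p=\exp\sum_i\Big(sU^i_p-\frac{s^2}2v^i_p\Big).
\]
Each $G_p$ is positive and $\F_p$-measurable, so successive conditioning yields $|\log\E[G_0\cdots G_n]|\le(n+1)\varepsilon_N$. This is the first claim. The second follows because $V^N(\vf)\le(n+1)cC^2$.
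\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SLLN}]
By Markov's inequality and \eqref{eq:mgf} with $t=\pm1$, we have $\P(|D^N(\vf)|>\delta)=O(e^{-\delta\sqrt N})$ for every array $\vf$ and every $\delta>0$. This is summable, so $D^N(\vf)\to0$ almost surely. Lemma \ref{lem:identity} now gives
\begin{equation}\label{eq:lln}
\mu^N_n(\varphi)\asto\mu_n(\varphi)
\qquad\text{and}\qquad
m^N_n(\varphi)\asto\mu_n(\varphi).
\end{equation}
Since $\mu_n(1)=Z_n>0$, the theorem follows from \eqref{eq:ratio} and Section \ref{sec:reduction}.
\end{proof}

\section{Central Limit Theorem}
\label{sec:CLT}

\begin{theorem}\label{thm:CLT}
Let $n\ge0$ and $\varphi\in\B(\X)$. Then
\[
\sqrt N\big(\widehat\pi^N_n(\varphi)-\widehat\pi_n(\varphi)\big)\dto\calN\big(0,\widehat\sigma^2_n(\varphi)\big),
\]
where $\widehat\sigma^2_n(\varphi)$ is finite and given by \eqref{eq:filter variance} below. It is strictly positive if and only if $\varphi$ is not $\widehat\pi_n$-almost surely constant. The same holds for $\pi^N_n$ and $\pi_n$, with the variance $\sigma^2_n(\varphi)$ in \eqref{eq:predictor variance}.
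\end{theorem}

\begin{theorem}\label{thm:Z}
Let $n\ge1$. Then
\[
\sqrt N\Big(\prod_{p=0}^{n-1}\pi^N_p(g_p)-Z_n\Big)\dto\calN(0,\sigma^2_Z),
\]
where $\sigma^2_Z$ is finite. It vanishes if and only if $g_p$ is $\pi_p$-almost surely constant for every $p<n$.
\end{theorem}

The statements in \cite{hb} assert positivity without excluding constants. The exclusion is necessary, since constant functions are estimated without error.

To describe the variances, let $\overline g_p=\sum_\ell|\Delta g^\ell_p|$, and define $\overline\mu_n$ and $\overline Z_n$ by \eqref{eq:mu} with $\overline g_p$ in place of $g_p$. Since $\overline g_p\ge g_p$, we have $\overline\mu_n\ge\mu_n$. Both theorems come from the following lemma.

\begin{lemma}\label{lem:normal}
For every array $\vf$,
\begin{equation}\label{eq:V}
\sqrt N D^N(\vf)\dto\calN\big(0,V(\vf)\big),
\qquad
V(\vf)=\sum_{p,\ell}\frac{\overline Z_p\,\overline\mu_p\big((f^\ell_p)^2\big)-\mu_p(f^\ell_p)^2}{c_\ell},
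\end{equation}
and every term of the sum is nonnegative.
\end{lemma}

\subsection{Proofs for the Central Limit Theorem}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
The modulus $|\widetilde w^i_p|$ does not depend on the sign $w^i_p$. Hence the same particle positions, with all signs reset to $+1$, form a run of Algorithm \ref{alg} with increments $|\Delta g^\ell_p|$, likelihoods $\overline g_p$, and the same $R_p$. This model also satisfies Assumption \ref{ass}, so \eqref{eq:lln} applies to it:
\[
\overline m^N_p(\varphi):=\E\big[R_p\varphi(\xi^1_p)\mid\F_{p-1}\big]\asto\overline\mu_p(\varphi).
\]
As $(w^1_p)^2=1$ and $R_p=\overline m^N_p(1)$, it follows that
\[
\Var\big(R_pw^1_p\varphi(\xi^1_p)\mid\F_{p-1}\big)
=\overline m^N_p(1)\,\overline m^N_p(\varphi^2)-m^N_p(\varphi)^2
\asto\overline Z_p\,\overline\mu_p(\varphi^2)-\mu_p(\varphi)^2.
\]
Thus the terms in \eqref{eq:V} are nonnegative and, dropping $\vf$ from the notation, $V^N\to V$ almost surely. By the Cauchy--Schwarz inequality, the second part of \eqref{eq:mgf} and bounded convergence,
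\[
\Big(\E\Big[e^{t\sqrt ND^N}\big(e^{-t^2V/2}-e^{-t^2V^N/2}\big)\Big]\Big)^2
\le\E\big[e^{2t\sqrt ND^N}\big]\,\E\Big[\big(e^{-t^2V/2}-e^{-t^2V^N/2}\big)^2\Big]\longrightarrow0.
\]
The first part of \eqref{eq:mgf} therefore gives $\E e^{t\sqrt ND^N}\to e^{t^2V/2}$ for all $t\in\R$, and the continuity theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Let $\psi=\varphi-\pi_n(\varphi)$, so that $\mu_n(\psi)=0$. By \eqref{eq:ratio} and Lemma \ref{lem:identity},
\begin{equation}\label{eq:error}
\pi^N_n(\varphi)-\pi_n(\varphi)=\frac{D^N(\vf[n,\psi])}{\mu^N_n(1)}
\qquad\text{whenever }\mu^N_n(1)\ne0.
\end{equation}
The denominator tends to $Z_n>0$. Lemma \ref{lem:normal} and Slutsky's lemma give the normal limit, with variance
\begin{equation}\label{eq:predictor variance}
\sigma^2_n(\varphi)=V(\vf[n,\psi])/Z_n^2.
\end{equation}

It remains to decide when this is positive. The contribution of row $n$ to $V(\vf[n,\psi])$ is
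\begin{equation}\label{eq:last row}
\frac{\overline Z_n\,\overline\mu_n(\psi^2)}{c}\ \ge\ \frac{\overline Z_nZ_n}{c}\,\pi_n(\psi^2),
\end{equation}
so $\sigma^2_n(\varphi)>0$ if $\pi_n(\psi^2)>0$. If $\pi_n(\psi^2)=0$, then $\psi(X_n)=0$ almost surely, because the likelihoods are positive. Working backwards with $K_{p+1}h_{p+1}(X_p)=\E[h_{p+1}(X_{p+1})\mid X_p]$, we find that $\vf[n,\psi]$ is \emph{null}, meaning that $f^\ell_p(X_p)=0$ almost surely for all $p$ and $\ell$. Hence $\sigma^2_n(\varphi)=0$. Section \ref{sec:reduction} transfers all of this to the filter.
\end{proof}

Written out for the filter, \eqref{eq:predictor variance} takes the following form. With $u_n=\varphi-\widehat\pi_n(\varphi)$ and $u_{p-1}=K(g_pu_p)$,
\begin{equation}\label{eq:filter variance}
\widehat\sigma^2_n(\varphi)=\frac1{Z_{n+1}^2}\Bigg(
\sum_{p=0}^n\sum_{\ell=0}^L
\frac{\overline Z_p\,\overline\mu_p\big((u_p\Delta g^\ell_p)^2\big)-\mu_p(u_p\Delta g^\ell_p)^2}{c_\ell}
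+\frac{\overline Z_{n+1}\,\overline\mu_n(\overline g_nu_n^2)}{c}\Bigg).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:Z}]
Let $\psi_p=g_p/\pi_p(g_p)-1$, so that $\pi_p(\psi_p)=0$. Since $Z_n=\prod_{p<n}\pi_p(g_p)$, the estimate equals $Z_n\prod_{p<n}(1+\pi^N_p(\psi_p))$ with probability tending to one. By \eqref{eq:error} and Lemma \ref{lem:normal},
\[
\pi^N_p(\psi_p)=D^N(\vf[p,\psi_p])/Z_p+o_{\P}(N^{-1/2})=O_{\P}(N^{-1/2}).
\]
Expanding the product and using the linearity of $D^N$, we obtain
\[
\prod_{p<n}\pi^N_p(g_p)-Z_n=D^N(\vf)+o_{\P}(N^{-1/2}),
\qquad
\vf=\sum_{p<n}\frac{Z_n}{Z_p}\,\vf[p,\psi_p].
\]
Lemma \ref{lem:normal} gives the limit, with $\sigma^2_Z=V(\vf)$. The summands with $\pi_p(\psi_p^2)=0$ are null arrays, and deleting them does not change $V(\vf)$. If no summand remains, then $\sigma^2_Z=0$. Otherwise let $q$ be the largest remaining index. Row $q$ then comes from $\vf[q,\psi_q]$ alone, and its contribution is positive by \eqref{eq:last row}.
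\end{proof}

\begin{remark}
The estimate before resampling, $\sum_i\widetilde w^i_n\varphi(\xi^i_n)/\sum_i\widetilde w^i_n$, equals $m^N_{n+1}(\varphi)/m^N_{n+1}(1)$ when $K_{n+1}(x,\cdot)=\delta_x$ and $m^N_{n+1}(1)\neq0$. By the last sentence of Lemma \ref{lem:identity}, the same arguments show that it is strongly consistent and asymptotically normal. Its variance is \eqref{eq:filter variance} without the last term.
\end{remark}

\section{Examples}
\label{sec:examples}

The two examples below support Remarks \ref{rem:bounded} and \ref{rem:ties} and play no part in the proofs. In both, $\pi_0$ and every $K(x,\cdot)$ are uniform, so the hypotheses listed in \cite{hb} hold.

\subsection{An unbounded likelihood}

Let $\X=(0,1)$, $L=0$, $c_0=1$ and $g_0(x)=x^{-2/3}$, and let $\varphi$ be the indicator of $(0,1/2)$. Let $A_N$ and $B_N$ be the averages of $g_0\varphi$ and $g_0(1-\varphi)$ over the initial particles, with means $a,b>0$. Both $B_N-b$ and the resampling error $\widehat\pi^N_0(\varphi)-A_N/(A_N+B_N)$ are centred averages of bounded, conditionally independent variables. They are thus $O_{\P}(N^{-1/2})$ and tend to zero almost surely. Solving for $A_N$, we see that Theorem \ref{thm:CLT} would imply $A_N-a=O_{\P}(N^{-1/2})$, and Theorem \ref{thm:SLLN} would imply $A_N\to a$ almost surely.

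However, $\pi_0(g_0\varphi>u)=u^{-3/2}$ for large $u$. So $N^{1/3}(A_N-a)$ has a nondegenerate stable limit, and the first conclusion fails. If the runs for different $N$ are independent, the second fails too. By the second Borel--Cantelli lemma it would require $\sum_N\P(|A_N-a|>\delta)<\infty$ for all $\delta>0$, which forces the summands of $A_N$ to have finite variance \cite{erdos}. Some restriction on the size of the likelihoods is therefore needed.

\subsection{Coinciding particles}
\label{sec:ties}

Let $\X=\{0,1\}$, $L=1$, $g_0=g^1_0\equiv1$ and $g^0_0(x)=1+x$. At time $0$, the signed weights at each of the two points have a sum tending to $1/2$. The sums of their moduli tend to $1/2$ at $x=0$ and to $3/2$ at $x=1$. If each resampled particle took the sign of the total weight at its location, all signs would eventually be positive, and $\widehat\pi^N_0(\{1\})$ would tend to $3/4$. The correct value is $\widehat\pi_0(\{1\})=1/2$, which Algorithm \ref{alg} attains by Theorem \ref{thm:SLLN}.

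\section{Conclusions}
\label{sec:conclusions}

The limit theorems for MLBPF rest on three features of the algorithm. Each generation is conditionally independent and identically distributed, signed resampling is unbiased after multiplication by $W_n$, and the likelihood increments sum to $g_n$. These make the unnormalised error a telescoping sum of bounded sampling errors, for any state space and any signal kernel.

\subsection{Long term stability}

Heine and Burrows leave time-uniform convergence open, and report that long simulations deteriorate. The bound \eqref{eq:last row} quantifies an obstruction:
\[
\widehat\sigma^2_n(\varphi)\ge\frac{\overline Z_{n+1}}{c\,Z_{n+1}}\Var_{\widehat\pi_n}(\varphi).
\]
Suppose that $\overline g_p\ge(1+\varepsilon)g_p$ for some $\varepsilon>0$ and all $p$, as happens when $L=1$ and $g^0_p\ge(1+\varepsilon/2)g_p$. Then $\overline Z_{n+1}/Z_{n+1}\ge(1+\varepsilon)^{n+1}$. If the filtering variances of $\varphi$ stay bounded away from zero, the asymptotic variance grows at least exponentially in $n$, and no bound $\E|\widehat\pi^N_n(\varphi)-\widehat\pi_n(\varphi)|\le C/\sqrt N$ can hold with $C$ independent of $n$ and $N$. This is an instance of the sign problem, whose effect on sequential Monte Carlo is discussed in \cite{fearnhead}. We do not address whether the modified resampling step suggested in \cite{hb} removes it.

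\end{document}
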